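# Exact Coordinate-free Tracking of Closed Isolines from Sampled Concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a Dubins robot that reads the concentration only finitely many times per second can track an unknown isoline with zero steady-state error. For closed regular isolines of static $C^4$ fields, it can. Our controller has fixed gains and uses one delayed sample per period, taken at a random instant. It needs no position, gradient, concentration rate or lap length, and it tolerates an unknown steady current slower than the robot. Suppose that the gains are chosen from a priori bounds, the period is small enough, the turn-rate limit has a positive margin, and the initial pose lies in an explicit region. Then, with noise-free samples, the error tends to zero almost surely, also between samples. The key idea is that the heading changes by exactly $2\pi$ per lap, which gives a clock for learning the required turn rate. We also prove that no sampled controller is exact on all open isolines, and that no finite-dimensional locally Lipschitz controller with bounded state is exact on all closed ones.

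## I. Introduction

In isoline tracking, a mobile sensor must reach a prescribed contour of a scalar field and then travel along it. Typical contours bound a pollutant cloud, an oil spill or an algal bloom. The problem is hardest when the robot has no position fix and senses the field only at its own location.

The gradient-free methods for this setting fall into two groups. Sliding mode methods [3], [4] switch the turn rate. The law of [3] converges exactly, but with continuous measurements and infinitely fast switching. With a sampling period $T$, the standard accuracy of second-order sliding is $O(T^2)$ [5].

The second group uses continuous feedback [1], [2], [6]. Dong and You [1] proposed a PI-like controller. They proved zero steady-state error locally for circular fields, and an error bound of order $1/k_p$ for general fields. In [2], they observe that a general isoline requires an unknown time-varying turn rate, and regard exact tracking as impossible for this reason. Sampling is a further obstacle, and can cause a steady-state error even in circumnavigation [7].

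In this paper, we show that both obstacles can be overcome on closed isolines. We replace the integrator of [1] by a periodic memory. The lap time is unknown, so the memory is indexed by a low-pass filtered heading, which advances by $2\pi$ per lap even on a nonconvex isoline. Random sampling instants make the memory update unbiased. We obtain three results.

1. On a closed regular isoline, with a turn-rate margin, an admissible initial pose and fast enough noise-free sampling, the error tends to zero almost surely at fixed gains. Small zero-mean noise gives a mean-square error at most proportional to its squared amplitude. For starts near the desired motion, the turn-rate condition is necessary up to equality (Proposition 1 and Remark 1).
2. Every sampled controller, whatever its gains and memory, has an error of order at least $T^r$ on some open isoline that is $C^r$-close to a straight line (Proposition 2).
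3. Every finite-dimensional locally Lipschitz controller with bounded state fails on some nearly circular isoline (Proposition 3). Thus the impossibility asserted in [2] holds for that class, but not in general.

Section II formulates the problem, and Section III presents the controller. Section IV proves exact tracking, Section V proves the two impossibility results, and Section VI concludes.

## II. Problem Formulation

Consider a Dubins robot in an unknown steady current $w$:

$$\dot p=v\,h(\theta)+w(p),\qquad \dot\theta=\omega,\qquad |\omega|\le\bar\omega. \tag{1}$$

Here $p\in\mathbb R^2$ is the position, $\theta\in\mathbb R$ is the heading, $h(\theta)=(\cos\theta,\sin\theta)$, and $v>0$ is constant. The model of [1] has $w=0$ and no limit on $\omega$. Since $w$ is unknown, the robot cannot obtain its position by dead reckoning.

Let $F:\mathbb R^2\to\mathbb R$ be the unknown field, $s_d$ the desired level, and $\varepsilon=F(p)-s_d$ the tracking error. In each period $I_j=[jT,(j+1)T)$, $j\ge0$, the robot draws an instant $t_j$ uniformly from $I_j$ and takes one sample

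$$\varepsilon_j=\varepsilon(t_j)+\nu_j. \tag{2}$$

All $t_j$ and $\nu_j$ are independent, with $\mathbb E\nu_j=0$ and $|\nu_j|\le\bar\nu$. The value $\varepsilon_j$ may be used only from time $(j+2)T$ on, which allows any delivery delay up to $T$. Nothing else is measured.

The objective is *exact tracking*:

$$\lim_{t\to\infty}\varepsilon(t)=\lim_{t\to\infty}\dot\varepsilon(t)=0, \tag{3}$$

where $t$ runs over all real times.

**Assumption 1.** We have $F\in C^4$ and $w\in C^3$. The robot starts in a compact connected component $\mathcal A$ of $\{p:|F(p)-s_d|\le\Delta\}$ such that:

- $\|\nabla F\|\ge\gamma_1>0$ and $\|w\|\le w_0<v$ on $\mathcal A$;
- the derivatives of $F$ of orders 1 to 4, and of $w$ of orders 1 to 3, have norm at most $\gamma_2$ on $\mathcal A$;
- the isoline $\Gamma=\{p\in\mathcal A:F(p)=s_d\}$ has length at most $L$.

The flow of $\nabla F/\|\nabla F\|^2$ retracts $\mathcal A$ onto $\Gamma$. Hence $\Gamma$ is a simple closed curve, not necessarily convex. The designer knows only the bounds.

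## III. Controller Design

### A. The learning controller for a Dubins robot

Choose $0<c_1<\gamma_1(v-w_0)$ and $c_2>0$. We retain the error term of [1]:

$$e=\dot\varepsilon+\chi(\varepsilon),\qquad \chi(\varepsilon)=c_1\tanh(\varepsilon/c_2). \tag{4}$$

It cannot be measured. With the held sample $\bar\varepsilon(t)=\varepsilon_{j-2}$ for $t\in I_j$, we estimate it by the washout filter

$$\bar e=(\bar\varepsilon-\eta)/\tau,\qquad \dot\eta=\bar e-\chi(\bar\varepsilon). \tag{5}$$

Let $\mathcal H$ be the Hilbert space of square-summable real sequences, and put

$$u(\phi)=\Big(1,\ \cos\phi,\ \sin\phi,\ \dots,\ \frac{\cos n\phi}{n^2},\ \frac{\sin n\phi}{n^2},\ \dots\Big).$$

The map $u:\mathbb R\to\mathcal H$ is $C^1$. The norms $\|u\|$ and $\|u'\|$ are constants smaller than $3/2$. For $t\in I_j$, the controller is

$$\omega=\operatorname{sat}(k_p\bar e+m),\qquad m=\langle a_{j-1},u(\phi)\rangle, \tag{6}$$

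where $\operatorname{sat}$ clips to $[-\bar\omega,\bar\omega]$. The clock $\phi$ is generated by

$$\dot\Omega=\lambda(\omega-\Omega),\qquad \dot\phi=\Omega. \tag{7}$$

The memory $a_j\in\mathcal H$ is updated by

$$a_{j+1}=\Pi(a_j+k_iTG_j), \tag{8}$$

$$G_j=\Big(2\chi(\varepsilon_j)-\frac{\varepsilon_j-\eta(t_j)}{\tau}\Big)u(\phi(t_j))-2\varepsilon_j\,\Omega(t_j)\,u'(\phi(t_j)), \tag{9}$$

where $\Pi$ is the projection onto the ball $\|a\|\le R$. The parameters $k_p,k_i,\tau,\lambda,R$ are positive constants. The initial values $\eta(0),\Omega(0),\phi(0),a_{-1},a_0,\varepsilon_{-2},\varepsilon_{-1}$ are zero. Since $a_{j-1}$ uses samples only up to $\varepsilon_{j-2}$, the delay is respected.

The proportional term brings the robot near the isoline. The memory then learns the required turn rate as a function of $\phi$.

Each step is a finite computation, although the storage grows with $j$. Indeed, $a_j$ is a linear combination of the vectors $u(\phi(t_i))$ and $u'(\phi(t_i))$ with $i<j$, and $\langle u(\phi),u(0)\rangle$ is a quartic polynomial on $[0,2\pi]$.

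### B. Comparison with earlier methods

Learning a periodic input is the subject of repetitive control [8], and learning through a kernel goes back to Messner et al. [9]. The closest regulation result is that of Astolfi, Praly and Marconi [10]. They obtain exact regulation of minimum-phase systems from high gain and infinitely many weighted oscillators, and we use the same combination. Their exact result requires a known period and continuous measurement.

Consolini and Verrelli [11] learn the periodic curvature of a path as a function of arc length, which our robot does not have. Repetitive control with irregularly timed data is studied in [12], [13].

Two further ideas are borrowed. Counting turns of the heading is familiar from the Pledge maze algorithm [14]. Taking one uniform point per cell is stratified Monte Carlo quadrature [15]. To our knowledge, the use of (7) as a learning clock is new, as is exact tracking of general closed isolines from samples of finite rate.

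## IV. Exact Tracking of Closed Isolines

Let $g=\|\nabla F\|$ and $\mathbf n=\nabla F/g$. Let $\beta(p)$ be the direction angle of the isoline tangent that has $\mathbf n$ on its right, so that $\mathbf n\cdot h(\theta)=\sin(\beta-\theta)$. The opposite direction of travel is obtained by changing the sign of $F-s_d$. On $\mathcal A$, define

$$\alpha_0=-\arcsin\frac{\mathbf n\cdot w+\chi(\varepsilon)/g}{v},\qquad |\alpha_0|\le\alpha_1:=\arcsin\frac{w_0+c_1/\gamma_1}{v}<\frac\pi2 .$$

The angle $\theta_0=\beta-\alpha_0$ is a $C^3$ function of $p$. In terms of the heading error $\delta=\theta_0(p)-\theta$, taken continuous in time,

$$e=gv\big(\sin(\alpha_0+\delta)-\sin\alpha_0\big)=2gv\cos(\alpha_0+\delta/2)\sin(\delta/2). \tag{10}$$

Put $\psi(p,\theta)=\nabla\theta_0(p)\cdot(vh(\theta)+w(p))$ and $b=gv\cos(\alpha_0+\delta)$. Differentiating gives

$$\dot\delta=\psi-\omega,\qquad \dot e=b(\psi-\omega)+O(|\delta|). \tag{11}$$

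On $\Gamma$, the vector $vh(\theta_0)+w$ is tangent to $\Gamma$ and has norm at least $v-w_0$. It points along $h(\beta)$, because $v\cos\alpha_0>|w\cdot h(\beta)|$ there. Its integral curve $p^*(\ell)$ is the *ideal motion*, whose unknown period satisfies $P\le L/(v-w_0)$. Let $\theta^*(\ell)$ be a real lift of $\theta_0(p^*(\ell))$. The required turn rate is

$$\omega^*=d\theta^*/d\ell=\psi(p^*,\theta^*).$$

For $p\in\mathcal A$, define $\ell(p)$ by requiring that $p$ and $p^*(\ell(p))$ lie on the same gradient line. Along the robot's path, $\ell$ is lifted continuously to $\mathbb R$.

**Assumption 2.** There are $\mu>0$, $0<\delta_0<\pi-2\alpha_1$ and $0<\Delta_0<\Delta$ such that

$$|\psi(p,\theta)|\le\bar\omega-2\mu\quad\text{whenever } p\in\mathcal A \text{ and } |\theta_0(p)-\theta|\le\delta_0, \tag{12}$$

and the initial pose satisfies

$$|\delta(0)|\le\delta_0,\qquad |\varepsilon(0)|+\frac{\gamma_2v\,\delta(0)^2}{2\mu}\le\Delta_0. \tag{13}$$

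We call $v,\bar\omega,c_1,c_2,k_i$ and the constants in the two assumptions the *data*. With the constant $R_0$ of Lemma 1 below, fix

$$0<\lambda\le\frac{\pi(v-w_0)^2}{\bar\omega L^2},\qquad R\ge R_0+3k_i\Delta. \tag{14}$$

In this section, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on the data, $\lambda$ and $R$. In particular, they do not depend on $k_p,\tau,T$ or $\bar\nu$.

**Proposition 1.** Consider the robot (1) under the controller (5)–(9), with Assumptions 1 and 2 and (14). There is $k_0$, depending only on the data, $\lambda$ and $R$, such that if

$$k_p\ge k_0,\qquad \tau\le k_p^{-2},\qquad T\le\tau^3,\qquad \bar\nu\le\tau^3, \tag{15}$$

then the following hold.

(a) The robot never leaves $\mathcal A$, and the saturation is inactive for $t\ge t_*:=\pi/\mu+2$.

(b) For all $t\ge0$,

$$\mathbb E\int_0^t(\varepsilon^2+\dot\varepsilon^2)\,ds\le C\big(1+\tau^{-4}\bar\nu^2t\big). \tag{16}$$

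(c) If $\bar\nu=0$, then almost surely (3) holds, $\dot\ell\to1$, and $\omega-\omega^*(\ell)\to0$. Moreover, $\langle a_j,u(\cdot)\rangle$ converges uniformly to the turn-rate profile $m^*$ of Lemma 1.

**Remark 1.** The turn-rate condition is locally sharp. If $\max|\omega^*|<\bar\omega$, continuity gives (12) for small $\Delta,\delta_0,\mu$, and (13) then admits all poses near the ideal motion. Conversely, suppose some input with $|\omega|\le\bar\omega$ tracks $\Gamma$ exactly in the chosen direction. By the Arzelà–Ascoli theorem, a sequence of time shifts of the motion converges to a shift of the ideal motion. Hence $\max|\omega^*|\le\bar\omega$.

The result is not only local. Since $\psi$ does not depend on $\bar\omega$, a large $\bar\omega$ allows a large $\mu$. Thus any pose with $|\varepsilon(0)|<\Delta$ and $|\delta(0)|<\pi-2\alpha_1$ is admissible when $\bar\omega$ is large enough.

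We need three lemmas. The first shows that the required turn rate is a function of the clock, with the known period $2\pi$. Define

$$\Omega^*(\ell)=\lambda\int_0^\infty \exp(-\lambda s)\,\omega^*(\ell-s)\,ds,\qquad \phi^*=\theta^*-\Omega^*/\lambda-\theta(0). \tag{17}$$

**Lemma 1.** For $\lambda$ as in (14), there is a $2\pi$-periodic $C^2$ function $m^*$ with $m^*(\phi^*(\ell))=\omega^*(\ell)$. It has the form $m^*=\langle a^*,u(\cdot)\rangle$ with $\|a^*\|\le R_0$, where $R_0$ depends only on the data.

*Proof.* By the theorem of turning tangents [16], the tangent angle of a simple closed regular plane curve changes by $2\pi\sigma$ in one traversal, where $\sigma=\pm1$. Since $\alpha_0$ is single-valued, $\theta^*(\ell+P)=\theta^*(\ell)+2\pi\sigma$. Hence $\omega^*$ and $\Omega^*$ are $P$-periodic with mean $2\pi\sigma/P$.

By (12), $|\omega^*|$ and $|\Omega^*|$ are at most $\bar\omega$. So the derivative $(\Omega^*)'=\lambda(\omega^*-\Omega^*)$ has modulus at most $2\lambda\bar\omega$. Every $\ell$ is within $P/2$ of a point where $\Omega^*$ equals its mean. By (14),

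$$|\Omega^*-2\pi\sigma/P|\le\lambda\bar\omega P\le\pi/P,$$

and therefore $\sigma\Omega^*\ge\pi(v-w_0)/L$.

Now $(\phi^*)'=\Omega^*$ and $\phi^*(\ell+P)=\phi^*(\ell)+2\pi\sigma$. Thus $\phi^*$ is a diffeomorphism of $\mathbb R$, and $m^*=\omega^*\circ(\phi^*)^{-1}$ is $2\pi$-periodic. At the point $\phi^*(\ell)$,

$$(m^*)''=\frac{(\omega^*)''\,\Omega^*-(\omega^*)'(\Omega^*)'}{(\Omega^*)^3}.$$

This is bounded in terms of the data, because the first three derivatives of $\theta_0$ are. The Fourier series of $m^*$ defines $a^*$, and Parseval's identity gives $\|a^*\|^2\le\bar\omega^2+2\max|(m^*)''|^2$. ∎

For the next two lemmas, introduce

$$d=\bar\varepsilon-\varepsilon,\qquad \hat e=(\varepsilon-\eta)/\tau,\qquad z=e-\hat e .$$

By (4) and (5), $\tau\dot{\hat e}=z-d/\tau+\chi(\bar\varepsilon)-\chi(\varepsilon)$. Hence

$$\bar e=e-z+d/\tau,\qquad \dot z=\dot e-z/\tau+O(\tau^{-2}|d|). \tag{18}$$

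We enlarge $k_0$ finitely many times below without further mention.

**Lemma 2.** Statement (a) holds for every realization of the samples. Moreover, for $t\ge t_*$,

$$|\delta|\le C/k_p,\qquad |\delta|\le C|e|,\qquad |z|\le C\tau,\qquad b\ge c .$$

*Proof.* Since $\psi$ is Lipschitz in $\theta$, there is $\delta_1\in(\delta_0,\pi-2\alpha_1)$, depending only on the data, such that $|\psi|\le\bar\omega-\mu$ for $|\delta|\le\delta_1$. Let $J$ be the maximal initial time interval on which $p\in\mathcal A$ and $|\delta|\le\delta_1$. On $J$, the quantities $e,\dot\varepsilon,\dot\delta,\dot e,\dot\psi,\Omega$ and $m$ are $O(1)$, and (10) gives

$$c|\delta|\le e\operatorname{sgn}\delta\le\gamma_2v|\delta|. \tag{19}$$

During $[0,1/k_p]$, both $\varepsilon$ and $\delta$ change by $O(1/k_p)$. So $J$ contains this interval.

*Step 1: the filter.* For $t\in J$ with $t\ge2T$, the held sample is at most $3T$ old. Thus $|d|\le CT+\bar\nu\le C\tau^3$, and (18) gives $\dot z=-z/\tau+O(1)$. Since $\eta(2T)=0$, we have $|z(2T)|\le C/\tau$, and so

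$$|z(t)|\le C\tau^{-1}\exp\big(-(t-2T)/\tau\big)+C\tau .$$

As $1/k_p\ge\sqrt\tau$, it follows that $|z|\le C\tau$ for $t\ge1/k_p$. For these times, the unsaturated command satisfies

$$U:=k_p\bar e+m=k_pe+m+O(1/k_p).$$

*Step 2: invariance.* By (19), there is a constant $C_1$ such that $t\ge1/k_p$ and $|\delta|\ge C_1/k_p$ force $\omega=\bar\omega\operatorname{sgn}\delta$. By (11), $|\delta|$ then decreases at rate at least $\mu$. Hence, on $J$,

$$|\delta(t)|\le(|\delta(0)|-\mu t)_++C/k_p<\delta_1. \tag{20}$$

Let $\Delta'=(\Delta-\Delta_0)/2$, and recall that $\dot\varepsilon=e-\chi(\varepsilon)$. Whenever $|\varepsilon|\ge\Delta'$, (19) and (20) give

$$\frac{d|\varepsilon|}{dt}\le\gamma_2v(|\delta(0)|-\mu t)_++\frac C{k_p}-\chi(\Delta')\le\gamma_2v(|\delta(0)|-\mu t)_+ .$$

Integrating and using (13), we obtain $|\varepsilon|\le\Delta_0+\Delta'<\Delta$. The robot can leave $\mathcal A$ only through $|\varepsilon|=\Delta$, so $J=[0,\infty)$. For $t\ge t_*-1$, (20) gives $|\delta|\le C/k_p$, and therefore $b\ge c$.

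*Step 3: the saturation.* Let $t\ge t_*-1$. By Step 1, $\hat e=O(1)$ after time $1/k_p$. So the relevant $G_j$ are $O(1)$, and $\|a_{j+1}-a_j\|\le CT$.

Define $m_c$ as $m$ in (6), but with $a_{j-1}$ replaced on $I_j$ by the linear interpolation from $a_{j-1}$ to $a_j$. Then $m_c$ is continuous, $\dot m_c=O(1)$ and $m-m_c=O(T)$. The variable $Y=k_pe+m_c-\psi$ is $O(1)$, and by (11),

$$U=\psi+Y+O(1/k_p),\qquad \dot Y=-k_pb(\omega-\psi)+O(1).$$

If $|Y|\ge\mu/2$, then $(\omega-\psi)\operatorname{sgn}Y\ge\mu/4$, because $|\psi|\le\bar\omega-\mu$. In that case $|Y|$ decreases at rate at least $ck_p$. Thus $|Y|\le\mu/2$ for all $t\ge t_*$, which gives $|U|<\bar\omega$. ∎

The last lemma says that the loop is strictly passive from the memory error to an output $y$. Put

$$\zeta=\phi-\phi^*(\ell),\qquad x=(\varepsilon,\zeta,e,z),\qquad y=e+z,\qquad \tilde m=m-m^*(\phi).$$

**Lemma 3.** For $t\ge t_*$, both $x$ and $\dot x$ are $O(1)$. There is a function $V$ of the state, with $0\le V\le C$, such that

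$$\dot V\le-\|x\|^2-y\tilde m-5k_i|y\varepsilon|+C\tau^{-4}d^2. \tag{21}$$

*Proof.* We compare the pose $(p,\theta)$ with $(p^*(\ell),\theta^*(\ell))$. First turn the heading by $\delta$. Then move along the gradient line, over a length at most $|\varepsilon|/\gamma_1$, keeping the heading equal to $\theta_0$.

The first two derivatives of $\theta_0$ and $\ell$ are $O(1)$. For $\ell$, this holds because the retraction follows a vector field with bounded derivatives for a time at most $\Delta$, and $p^*$ has speed at least $v-w_0$. Choose the lift $\theta^*$ to match this comparison at $t=0$. The match persists by continuity, and the choice does not affect $m^*$. Since $\dot\ell=1$ on the ideal motion and $|\delta|\le C|e|$, we get

$$|\theta-\theta^*(\ell)|+|\dot\ell-1|+|\psi-\omega^*(\ell)|\le C(|\varepsilon|+|e|). \tag{22}$$

By (7), $\phi=\theta-\Omega/\lambda-\theta(0)$. Subtracting (17) gives

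$$\zeta=\theta-\theta^*(\ell)-(\Omega-\Omega^*(\ell))/\lambda=O(1).$$

Using this identity and (22),

$$\dot\zeta=\Omega-\Omega^*(\ell)\dot\ell=-\lambda\zeta+O(|\varepsilon|+|e|).$$

With Lemma 2 and (18), this shows that $x$ and $\dot x$ are $O(1)$.

Since $\varepsilon\chi(\varepsilon)\ge c\varepsilon^2$ on $\mathcal A$, we have

$$\tfrac{d}{dt}\varepsilon^2\le-c\varepsilon^2+Ce^2,\qquad \tfrac d{dt}\zeta^2\le-\lambda\zeta^2+C(\varepsilon^2+e^2).$$

Choosing first $M_2$ and then $M_1$ large, the function $V_1=M_1\varepsilon^2+M_2\zeta^2$ satisfies

$$\dot V_1\le-3(\varepsilon^2+\zeta^2)+Ce^2 .$$

Next, $|\omega^*(\ell)-m^*(\phi)|\le C|\zeta|$ by Lemma 1. The saturation is inactive, so (11), (18) and (22) give

$$\dot e/b=-k_p(e-z)-\tilde m-k_pd/\tau+O(|\varepsilon|+|\zeta|+|e|).$$

Let $V_2=(e^2+z^2)/(2b)$. Since $b\ge c$ and $\dot b=O(1)$, (18) yields

$$\dot V_2=\frac{y\dot e}{b}-\frac{z^2}{\tau b}+O\big(e^2+z^2+\tau^{-2}|z||d|\big).$$

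Now $y(e-z)=e^2-z^2$, $1/(\tau b)\ge2k_p$ and $k_p/\tau\le\tau^{-2}$. By Young's inequality,

$$\dot V_2+y\tilde m+5k_i|y\varepsilon|\le-(k_p-C)(e^2+z^2)+\varepsilon^2+\zeta^2+C\tau^{-2}\|x\||d| .$$

Take $V=V_1+V_2$. For large $k_p$, adding the bound on $\dot V_1$ makes the right side at most $-2\|x\|^2+C\tau^{-2}\|x\||d|$. This implies (21). ∎

**Remark 2.** The continuous learning law $\dot a=k_i\,y\,u(\phi)$ would cancel the term $y\tilde m$ in (21). However, (21) contains no dissipation in the memory error, so it cannot absorb a quadrature bias multiplied by that error. Random instants remove this bias. The variance that they add is quadratic in $x$, and can be absorbed.

*Proof of Proposition 1.* Part (a) is in Lemma 2. For (b), let $j_0$ be the least index with $(j_0-2)T\ge t_*$, and consider $j\ge j_0$. Write

$$X_j=\mathbb E\int_{I_j}\|x\|^2dt,\qquad S_j=X_{j-2}+X_{j-1}+X_j .$$

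Let $\mathcal F_j$ be generated by $(t_i,\nu_i)$, $i<j$. The memory $a_j$ and the whole trajectory on $I_j$ are $\mathcal F_j$-measurable. The vector $a^*$ is deterministic.

*Step 1: the mean of the update.* Define

$$G(t)=(2\chi(\varepsilon)-\hat e)\,u(\phi)-2\varepsilon\Omega\,u'(\phi),\qquad D(t)=2\varepsilon\,u(\phi).$$

Since $y=2\dot\varepsilon+2\chi(\varepsilon)-\hat e$, we have

$$y\,u(\phi)=G+\dot D,\qquad \|G\|+\|\dot D\|\le C\|x\|. \tag{23}$$

The difference $G_j-G(t_j)$ is caused by $\nu_j$ alone and has norm at most $C\bar\nu/\tau$. Its mean given $\mathcal F_j$ and $t_j$ is $O(\bar\nu^2)$, because $\mathbb E\nu_j=0$ and $\chi''$ is bounded.

Put $H_j=TG_j+D((j+1)T)-D(jT)$. The instant $t_j$ is uniform on $I_j$ and independent of $\mathcal F_j$. Therefore (23) and the Cauchy–Schwarz inequality give

$$\mathbb E[H_j\mid\mathcal F_j]=\int_{I_j}y\,u(\phi)\,dt+O(T\bar\nu^2), \tag{24}$$

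$$\mathbb E\|TG_j\|^2+\mathbb E\|H_j\|^2\le C\big(TX_j+T^2\tau^{-2}\bar\nu^2\big). \tag{25}$$

These estimates also hold for $j=j_0-1$.

*Step 2: the memory error.* Let $\tilde a_j=a_j-a^*+k_iD(jT)$, which is $O(1)$. By (14), the point $a^*-k_iD((j+1)T)$ lies in the ball of radius $R$. Since $\Pi$ is nonexpansive,

$$\|\tilde a_{j+1}\|\le\|\tilde a_j+k_iH_j\|.$$

Squaring and using (24) and (25), we obtain

$$\frac{\mathbb E\|\tilde a_{j+1}\|^2-\mathbb E\|\tilde a_j\|^2}{2k_i}\le\mathbb E\int_{I_j}y\,\langle\tilde a_j,u(\phi)\rangle\,dt+CT(X_j+\bar\nu^2). \tag{26}$$

On $I_j$ we have $\tilde m=\langle a_{j-1}-a^*,u(\phi)\rangle$. As $2\|u\|^2<5$,

$$|\langle\tilde a_j,u(\phi)\rangle-\tilde m|\le5k_i|\varepsilon(t)|+C\rho(t), \tag{27}$$

where $\rho(t)=\|a_j-a_{j-1}\|+|\varepsilon(t)-\varepsilon(jT)|$.

*Step 3: holding and delay.* On $I_j$ we have $d=\varepsilon(t_{j-2})-\varepsilon(t)+\nu_{j-2}$. Also $|\dot\varepsilon|\le C\|x\|$ and $\|a_j-a_{j-1}\|\le k_i\|TG_{j-1}\|$. The Cauchy–Schwarz inequality and (25) give

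$$\mathbb E\int_{I_j}(d^2+\rho^2)\,dt\le C\big(T^2S_j+T\bar\nu^2\big). \tag{28}$$

*Step 4: summation.* Define

$$W_j=\mathbb E\big[V(jT)+\|\tilde a_j\|^2/(2k_i)\big]\in[0,C].$$

Integrate (21) over $I_j$, take expectations, and add (26). By (27), the terms containing $y$ sum to at most $C|y|\rho\le\|x\|^2/2+C\rho^2$. Using (28) and $T\le\tau^3$, we get

$$W_{j+1}-W_j\le-\tfrac12X_j+C\tau^2S_j+C\tau^{-4}\bar\nu^2T .$$

For large $k_0$, the coefficient of $S_j$ is at most $1/12$. Summing over $j_0\le j\le N$ yields

$$\sum_{j=j_0}^N X_j\le C\big(1+\tau^{-4}\bar\nu^2NT\big).$$

We have $\varepsilon^2+\dot\varepsilon^2\le C\|x\|^2$, and the interval $[0,j_0T]$ contributes $O(1)$. This proves (b).

*Step 5: convergence.* Let $\bar\nu=0$. Then $\int_{t_*}^\infty\|x\|^2dt$ has finite mean, so it is finite almost surely. As $\dot x$ is bounded, $x\to0$ almost surely. This proves (3), and (22) gives $\dot\ell\to1$.

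Fix such a realization. Then $d\to0$, $\omega-m\to0$, $\|a_{j+1}-a_j\|\to0$, and $\dot e=-b\tilde m+o(1)$. The function $\tilde m$ has a bounded derivative on each $I_j$, and its jumps tend to zero.

Suppose that $\tilde m\not\to0$. Then there are arbitrarily late intervals of a fixed length on which $\tilde m$ keeps its sign and stays uniformly away from zero. On each of them $e$ changes by at least a fixed amount, contradicting $e\to0$. Hence $\tilde m\to0$, and

$$\omega-\omega^*(\ell)=(\omega-m)+\tilde m+O(|\zeta|)\to0 .$$

Finally, since $\zeta\to0$ and $\dot\ell\to1$, the clock takes every value modulo $2\pi$ in each late window of length $2P$. The memory changes by $o(1)$ in such a window. So $\tilde m\to0$ implies $\sup_\phi|\langle a_j,u(\phi)\rangle-m^*(\phi)|\to0$. ∎

## V. Limits of Exact Tracking

We now show that closedness cannot be dropped, and that the memory cannot be replaced by a finite-dimensional Lipschitz system. Both facts hold without current or noise.

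### A. Open isolines

Here a *sampled controller* is any measurable causal rule with $|\omega|\le\bar\omega$ that reads $F$ at the robot's location at most once in each $I_j$. It may choose its sampling instants, receive the samples without delay, know its pose, randomize, and use unlimited memory. Write $p=(p_1,p_2)$.

**Proposition 2.** Let $w=0$, let $r\ge2$ be an integer, and let $\kappa,T>0$. For every sampled controller and initial pose, there is a smooth $f$ with $\|f\|_{C^r}\le\kappa$ such that, in the field $F=s_d+p_2-f(p_1)$, almost surely

$$\limsup_{t\to\infty}|\varepsilon(t)|\ge E:=\min\Big\{c_r\kappa,\ c_r\kappa(vT/4)^r,\ \frac{v}{20\bar\omega}\Big\}.$$

The constant $c_r>0$ depends only on $r$.

*Proof.* We may assume $p_1(0)=0$. Take a smooth $B$ supported in $(0,1)$ with $0\le B\le1=B(1/2)$. Put $c_r=1/\|B\|_{C^r}$ and $l=vT/4$. With independent fair signs $\xi_i$, let

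$$f(p_1)=E\sum_{i\in\mathbb Z}\xi_i\,B(p_1/l-i).$$

Then $\|f\|_{C^r}\le\kappa$. Call the strip $il<p_1<(i+1)l$ cell $i$.

Suppose that $\limsup|\varepsilon|<E$. Then eventually $|p_2|<2E$. If $|\sin\theta|\ge\sqrt3/2$ at a late time, then $|\sin\theta|\ge1/2$ for the next $\pi/(6\bar\omega)$ time units. So $p_2$ changes by at least $\pi v/(12\bar\omega)>4E$, which is impossible. Thus eventually $|\dot p_1|>v/2$ with a fixed sign. We treat the positive sign; the other is symmetric.

By time $NT$ the robot has crossed at least $2N-O(1)$ cells and taken at most $N$ samples. Hence it passes the midlines of infinitely many cells without having sampled them.

For $i\ge0$, let $Z_i$ be the sign of $p_2$ when the robot first reaches the midline of cell $i$, provided that this happens with no earlier sample in that cell. Otherwise let $Z_i=0$. Then $Z_i$ depends only on the controller's randomness and on $(\xi_k)_{k<i}$. Given these, if $Z_i\ne0$, then $Z_i=-\xi_i$ with probability $1/2$. By the conditional Borel–Cantelli lemma, almost surely, if $Z_i\neq0$ infinitely often, then $Z_i=-\xi_i$ infinitely often.

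On a midline, however, $|\varepsilon|<E$ forces $\operatorname{sgn}p_2=\xi_i$. So on our event, infinitely many $Z_i$ are nonzero and only finitely many equal $-\xi_i$. The event therefore has probability zero. Fubini's theorem gives a fixed sign sequence with the stated property. ∎

**Remark 3.** These fields satisfy the global gradient and Hessian bounds assumed for general fields in [1]. For small $\kappa$, their isolines need an arbitrarily small turn rate. The failure is thus due to lack of information alone.

### B. Finite-dimensional controllers

Consider a controller

$$\dot q=\Phi(q,\iota),\qquad \omega=\Psi(q,\iota),\qquad q\in\mathbb R^n, \tag{29}$$

with $\Phi$ and $\Psi$ locally Lipschitz. The input $\iota(t)$ is any measurement signal that tends to zero under (3), such as $(\varepsilon,\dot\varepsilon)$ or held noise-free samples. The controller of [1] has this form with $n=1$. The next result is a geometric instance of a known limitation of finite-dimensional internal models [17].

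**Proposition 3.** Let $w=0$. For every controller (29) and every circle, there is a smooth field with a regular convex closed isoline, arbitrarily $C^\infty$-close to that circle, for which no solution with bounded $q$ satisfies (3).

*Proof.* Let $r_0$ be the radius. For small $\xi\in\mathbb R^{n+2}$, let $\Gamma_\xi$ be the curve whose curvature at arc length $s$ is

$$K_\xi(s)=\frac1{r_0}\Big(1+\sum_{i=1}^{n+2}\xi_i\cos(2is/r_0)\Big).$$

Its tangent turns by $\pi$ over every arc of length $\pi r_0$, and $K_\xi>0$. So the curve is closed and convex. Choose a smooth field with $\Gamma_\xi$ as a regular isoline, and with $|F-s_d|$ bounded away from zero outside each neighborhood of it.

Suppose that a solution with bounded $q$ satisfies (3). A sequence of its time shifts converges on $[0,1]$ to a motion on $\Gamma_\xi$, driven by (29) with $\iota=0$ from some state $q_0$. Denote this zero-input response by $\omega(t;q_0)$. Since $K_\xi$ is even, there are $s_0$ and a sign such that

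$$\omega(t;q_0)=\pm vK_\xi(s_0+vt),\qquad 0\le t\le1 .$$

The map $q_0\mapsto\omega(\cdot\,;q_0)\in C[0,1]$ is locally Lipschitz where it is defined. The functions $\cos(2i(s_0+vt)/r_0)$ are linearly independent on $[0,1]$, and their Gram matrix is smooth in $s_0$. Inverting this matrix expresses $\xi$, for each sign, as a locally Lipschitz function of $(q_0,s_0)\in\mathbb R^{n+1}$. The images of these two functions have measure zero in $\mathbb R^{n+2}$. So almost every small $\xi$ gives the required field. ∎

## VI. Conclusion

Under known bounds, a turn-rate margin and an admissible start, a Dubins robot can track an unknown closed regular isoline exactly, at fixed gains, from sufficiently frequent and randomly timed noise-free samples. The turning number of the isoline supplies the period that learning needs. No such guarantee is possible for open isolines, or for finite-dimensional locally Lipschitz controllers with bounded state.

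The results are theoretical, and the conditions (15) are sufficient rather than optimized. The proof uses a static field, a steady current and the exact relation $\dot\theta=\omega$. We do not know whether deterministic sampling can give the same guarantee.
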